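# The Memory Cost of Inference in Streaming Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass methods for function-on-function regression aim to produce confidence intervals without keeping the data or a covariance operator. We determine how many bits such methods need. The observations are independent, and the slope surface lies in a known ball of mixed smoothness $m\ge1$ in the cosine basis. The predictor has bounded kurtosis. Its covariance is unknown but lies within known factors of a diagonal operator with eigenvalues $j^{-a}$, $a>1$.

In this model the entire surface can be estimated at the minimax $L^2$ rate with $O(n^{1/(2m+a+1)}\log^2n)$ bits. In contrast, an honest interval of minimax-order length for the single number $\int\beta_0(t,t)\,dt$ requires order $n^{2/(4m+a-1)}$ bits. This is the number of entries of the covariance matrix at the relevant resolution. The lower bound holds for every algorithm with a bounded number of passes, and a one-pass algorithm attains it up to a constant. No continuous linear functional requires a larger exponent. For a single value of the surface, the required memory is of order $n^{1/(2m+a)}$. If the covariance is known, $O(\log n)$ bits suffice for every continuous linear functional.

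## 1 Introduction

Function-on-function regression relates a response curve to a predictor curve through a bivariate slope surface. Its batch theory covers optimal prediction (Sun et al., 2018), surface recovery (Imaizumi and Kato, 2018) and confidence regions (Dette and Tang, 2024). For scalar responses, Johannes and Schenk (2013) obtained minimax rates for linear functionals of the slope.

Streaming methods are motivated by storage. Building on the online bootstrap of Fang et al. (2018), Xie et al. (2026) developed one-pass inference for scalar responses. Jiang, Liu and Sang (2026) treated functional responses. Their procedure updates a fixed number of stochastic gradient paths and never estimates a covariance operator. Each path, however, is an element of an infinite-dimensional space. This leaves open how much information must be carried from one observation to the next, and whether inference can be as economical as estimation.

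For estimating a whole regression function, Zhang and Simon (2022) and Quan and Lin (2024) showed that the necessary memory is essentially the size of the answer. That reasoning yields almost nothing for a confidence interval, whose endpoints take $O(\log n)$ bits.

Stronger memory lower bounds are known in other settings; see Berg et al. (2024) for a survey. Quadratic bounds hold for finding a correlated pair of coordinates (Dagan and Shamir, 2018), for fitting a given system of equations (Dagan et al., 2019), and for recovering a regression vector from nearly or exactly noiseless measurements (Sharan et al., 2019; OpenAI, 2026). Brown et al. (2022) gave classification problems whose memory requirement far exceeds the size of the classifier. These results do not cover a prescribed linear functional in a noisy regression model.

We make three contributions. First, we prove a lower bound on interval length for every continuous linear functional, memory budget and number of passes. It is governed by the singular values of the functional, viewed as a matrix indexed by response and predictor frequencies. A functional response allows this matrix to have high rank, and the memory requirement can then be quadratic in the resolution. Second, we give one-pass procedures that attain the resulting memory thresholds up to constants, both for the trace $\int\beta_0(t,t)\,dt$ and for point values. Third, we show that the trace has the largest memory exponent among all continuous linear functionals. Under Assumptions 1 and 2 below, the results are as follows.

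| Target | Optimal error or length | Bits needed to attain it |
|---|---|---|
| Any continuous linear functional, covariance known | depends on the functional | $O(\log n)$ |
| Whole surface in $L^2$ | $n^{-m/(2m+a+1)}$ | $n^{1/(2m+a+1)}$, up to $\log^2n$ |
| One value $\beta_0(t_0,s_0)$ | $n^{-(2m-1)/(4m+2a)}$ | $\asymp n^{1/(2m+a)}$ |
| Trace $\int\beta_0(t,t)\,dt$ | $n^{-(4m-1)/(8m+2a-2)}$ | $\asymp n^{2/(4m+a-1)}$ |

Optimal inference for one number can therefore need polynomially more memory than optimal estimation of the whole surface. For $m=1$ the exponent doubles.

The lower bound builds on Hadar et al. (2019), who bounded the information about a correlation in a two-party protocol and used common randomness to handle nonzero correlations. We prove a matrix version for Fisher information by a direct entropy argument and apply it to segments of the stream. Fisher information under communication constraints was studied by Barnes et al. (2020), and the product structure of transcripts is a standard tool (Braverman et al., 2016). The upper bound combines debiasing (Zhang and Zhang, 2014; Chernozhukov et al., 2022) with unbiased coarse rounding (Alistarh et al., 2017).

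Section 2 describes the model and the procedures. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Model and problem setup

We observe i.i.d. centered pairs $(X_i,Y_i)$, $i\le n$, of elements of $L^2[0,1]$ with
$$
Y_i(t)=\int_0^1X_i(s)\beta_0(t,s)\,ds+\varepsilon_i(t).
$$
Fix $m\ge1$ and $a>1$, and put $r=m+a/2$. Let $\phi_1=1$ and $\phi_j(s)=\sqrt2\cos\{(j-1)\pi s\}$ for $j\ge2$. The slope belongs to the tensor-product reproducing kernel Hilbert space
$$
\mathcal H=\Big\{\beta=\sum_{k,j}\beta_{kj}\,\phi_k\otimes\phi_j:\ \|\beta\|_{\mathcal H}^2=\sum_{k,j}(kj)^{2m}\beta_{kj}^2<\infty\Big\}.
$$
We identify functions with their coefficient sequences.

Define the standardized scores $\xi_j=j^{a/2}\langle X,\phi_j\rangle$. Let $\Sigma$ be their covariance matrix and $\Sigma_D$ its leading $D\times D$ block. With a slope $\beta$ we associate the matrix $\Theta_{kj}=j^{-a/2}\beta_{kj}$, whose rows are denoted by $\Theta_k$. Then
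$$
\langle Y,\phi_k\rangle=\langle\Theta_k,\xi\rangle+\langle\varepsilon,\phi_k\rangle,\qquad \|\beta\|_{\mathcal H}^2=\sum_{k,j}k^{2m}j^{2r}\Theta_{kj}^2 .
$$
For a sequence $x$, we write $x^{\le D}$ and $x^{>D}$ for its head and tail. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$.

The target is a continuous linear functional on $\mathcal H$,
$$
\Lambda(\beta)=\langle L,\Theta\rangle,\qquad L_{kj}=j^{a/2}\Lambda(\phi_k\otimes\phi_j).
$$
Our two examples are the point value $\Lambda_{\rm pt}(\beta)=\beta(t_0,s_0)$ and the trace
$$
\Lambda_{\rm tr}(\beta)=\int_0^1\beta(t,t)\,dt=\sum_k\beta_{kk}.
$$
The trace is the average coefficient linking predictor and response at the same time point.

An **$(M,p)$-procedure** has a state in $\{0,1\}^M$ and reads the sample in order $p$ times. At each step the new state is a measurable function of the old state, the current pair, the step number and an independent random seed. The output is a function of the final state and the seed. These functions may depend on $n$, $\Lambda$ and the constants of the model. Computation within a step is unrestricted.

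### 2.2 An online debiased estimator

We first estimate $\langle G,\Theta\rangle$ for a known matrix $G$ of rank $q$ that vanishes outside the rows $k\ge F$ and the columns $j\le D$. We call such a matrix a **block**. By scaling, assume $\|G\|=1$.

Write $G=\sum_{k\le q}\psi_ke_k^\top$, where the $\psi_k$ are orthonormal and the $e_k\in\mathbb R^D$ are orthogonal with $\|e_k\|\le1$. Put $\theta_k=\Theta^\top\psi_k$ and $y_{ik}=\langle Y_i,\psi_k\rangle$. The target becomes $\sum_k\langle e_k,\theta_k\rangle$.

Let $Q_\tau$ round each coordinate to one of the two nearest multiples of $\tau$, independently and without bias, and let $Q=Q_{n^{-5}}$. With $\kappa$ and $\kappa_X$ from Assumption 2, the stochastic gradient recursion of dimension $h$ for a scalar response $y_i$ starts at zero and is
$$
\widehat\theta\leftarrow Q\Big[\widehat\theta+\frac{2\kappa}{i+i_0}\big(y_i-\langle\widehat\theta,\xi_i\rangle\big)\xi_i^{\le h}\Big],\qquad i_0=\lceil4\kappa^4\kappa_Xh\rceil. \tag{1}
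$$

**Algorithm 1: One-pass estimation of a block.** Divide the stream into three parts of length $N=\lfloor n/3\rfloor$.

1. On the first part, run (1) with $h=\lceil D^{1-1/(2r)}\rceil$ for the $q$ responses in parallel. Call the results $\widehat\theta_1,\dots,\widehat\theta_q$.
2. On the second part, treat $k=1,\dots,q$ in turn. Start from $g=0$ and make $\lceil2\kappa^2\log n\rceil$ sweeps. In a sweep, for each $j\le D$ in turn, let $\widehat a_j$ be the average of $Q[\xi_{ij}\langle g,\xi_i\rangle]$ over $N_0=qD\lceil\log^3n\rceil$ new observations, and set
$$
g_j'=Q_{D^{-1/2}}\big[g_j+(e_{kj}-\widehat a_j)/\kappa\big].
$$
Replace $g$ by $g'$ at the end of the sweep. Call the last vector $\widehat g_k$.
3. On the third part, accumulate $Q[T_i]$, where $T_i=\sum_k\langle\widehat g_k,\xi_i\rangle(y_{ik}-\langle\widehat\theta_k,\xi_i\rangle)$.

**Output:** $\sum_k\langle e_k,\widehat\theta_k\rangle+N^{-1}\sum_iQ[T_i]$.

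An **overflow** occurs if a stored number exceeds $n^5$ in absolute value, or if the computed part of some $g'$ has norm above $3\kappa^2$. The finite-memory implementation then stops and returns zero.

The vector $\widehat g_k$ approximates $\Sigma_D^{-1}e_k$ with only a constant number of bits per coordinate on average. This suffices because its error is nearly centered and is spread evenly over all directions.

### 2.3 Online confidence intervals

Put $d_n=n^{1/(4m+a-1)}$ and $d=\lceil d_n\rceil$. Let $G$ now be any bounded matrix, and let $\lambda\ge2$ be an integer. Define
$$
F_l=\min(\lambda^l,d),\qquad D_l=\lceil d\,(d/F_l)^{m/r}\rceil,\qquad 0\le l\le l_0, \tag{2}
$$
where $l_0$ is the first index with $F_l=d$, and set $F_{l_0+1}=\infty$. Let $G^{(l)}$ keep the rows $F_l\le k<F_{l+1}$ of $G$. We cut each $G^{(l)}$ to its first $D_l$ columns, run Algorithm 1 on these blocks in parallel, and add the outputs.

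The proofs specify how each $\Lambda$ is approximated by blocks. They also give a bound $b_n$ on the root mean squared error of the resulting estimator $\widehat\Lambda$, with overflows ignored. The reported interval is
$$
\big[\widehat\Lambda-b_n\sqrt{2/\delta},\ \widehat\Lambda+b_n\sqrt{2/\delta}\big]. \tag{3}
$$
By Chebyshev's inequality, its coverage is at least $1-\delta$ once the overflow probability is at most $\delta/2$.

## 3 Asymptotic properties

Fix $R,\sigma>0$, $\kappa>1$, $\kappa_X\ge3$ and $\delta\in(0,1/2)$. Let $\mathcal P$ be the class of laws that satisfy the following two conditions.

**Assumption 1.** The slope satisfies $\|\beta_0\|_{\mathcal H}\le R$. The error is centered and independent of $X$, with $\mathbb E\|\varepsilon\|_{L^2}^2\le\sigma^2$.

**Assumption 2.** For every finitely supported $x$,
$$
\kappa^{-1}\|x\|^2\le\mathbb E\langle x,\xi\rangle^2\le\kappa\|x\|^2,\qquad \mathbb E\langle x,\xi\rangle^4\le\kappa_X\{\mathbb E\langle x,\xi\rangle^2\}^2 .
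$$

Unless stated otherwise, the positive constants $c$ and $C$, and the meaning of "large $n$", depend only on $m,a,R,\sigma,\kappa,\kappa_X$ and $\delta$.

**Remark 1.** The first part of Assumption 2 is a link condition of the type used by Johannes and Schenk (2013). It does not require the $\phi_j$ to be eigenfunctions of the covariance. The error and kurtosis conditions correspond to those of Jiang et al. (2026), while the ball and the link condition replace their spectral assumptions. For integer $m$, $\mathcal H$ is a closed subspace of their tensor-product Sobolev space, with an equivalent norm. Our lower bounds therefore hold for balls in that space as well. The upper bounds are proved for $\mathcal H$.

### 3.1 Memory for estimation

We begin with the whole surface, which serves as a benchmark. The rate is the familiar one for slope estimation, and the argument is standard.

**Theorem 3.1 (Surface estimation).** *Suppose Assumptions 1–2 hold. For large $n$, a one-pass procedure with at most $Cn^{1/(2m+a+1)}\log^2n$ bits satisfies*
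$$
\sup_{\mathcal P}\mathbb P\big(\|\widehat\beta-\beta_0\|_{L^2}>Cn^{-m/(2m+a+1)}\big)\le\delta .
$$
*Conversely, every $(M,p)$-procedure satisfies*
$$
\sup_{\mathcal P}\mathbb P\big(\|\widehat\beta-\beta_0\|_{L^2}\ge c\max\{n^{-m/(2m+a+1)},M^{-m}\}\big)\ge3/4 .
$$
*The second bound holds for unrestricted estimators with $M=\infty$.*

### 3.2 Memory for inference

An interval is **honest** if it covers $\Lambda(\beta_0)$ with probability at least $1-\delta$ under every law in $\mathcal P$. Let $\mathcal L_n(\Lambda;M,p)$ be the infimum of the worst-case expected length over honest $(M,p)$-procedures. Let $\mathcal L_n(\Lambda)$ be the same infimum without a memory restriction.

Write $s_q(F,D)$ for the $q$-th largest singular value of $(L_{kj})_{k\le F,\,j\le D}$.

**Theorem 3.2 (General lower bound).** *Suppose Assumptions 1–2 hold. For every continuous linear $\Lambda$ and all positive integers $n,M,p,F,D$ and $q\le\min(F,D,n)$,*
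$$
\mathcal L_n(\Lambda;M,p)\ge c\,s_q(F,D)\min\Big\{\sqrt q\,F^{-m}D^{-r},\ (n\eta)^{-1/2}\Big\},
$$
*where*
$$
\eta=\min\Big\{1,\ \frac{\sqrt{pM}}D+\frac{pM}{qD}\Big\}. \tag{4}
$$
*The same bound with $\eta=1$ holds for $\mathcal L_n(\Lambda)$.*

**Remark 2.** The quantity $n\eta$ acts as an effective sample size. It is of smaller order than $n$ whenever $pM=o(qD)$, so the memory scale is the rank times the predictor resolution. The proof compares two Gaussian laws that differ only in the sign of the slope. These laws depend on $n$ and on the procedure.

**Theorem 3.3 (The trace requires quadratic memory).** *Suppose Assumptions 1–2 hold, and let $d_n=n^{1/(4m+a-1)}$. For large $n$,*
$$
c\,d_n^{1/2-2m}\le\mathcal L_n(\Lambda_{\rm tr})\le\mathcal L_n(\Lambda_{\rm tr};\lceil Cd_n^2\rceil,1)\le C\,d_n^{1/2-2m}.
$$
*For all $n$, $M$ and $p$,*
$$
\mathcal L_n(\Lambda_{\rm tr};M,p)\ge c\,d_n^{1/2-2m}\max\Big\{1,\frac{d_n^2}{pM}\Big\}^{(4m-1)/(16m+4a)} .
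$$

**Theorem 3.4 (All functionals).** *Suppose Assumptions 1–2 hold, and fix $\nu>0$. For all $n$ beyond a threshold that may depend on $\nu$, the following hold for every continuous linear $\Lambda$.*

1. *$\mathcal L_n(\Lambda;\lceil Cn^\nu d_n^2\rceil,1)\le C_\nu\,\mathcal L_n(\Lambda)$.*
2. *$\mathcal L_n(\Lambda;\lceil Cd_n^2\rceil,1)\le C(\log n)\,\mathcal L_n(\Lambda)$.*
3. *Restrict $\mathcal P$ to the laws with one given admissible $\Sigma$. Then the optimal unrestricted length remains of order $\mathcal L_n(\Lambda)$, and a one-pass procedure with $C\log n$ bits attains this order.*

**Remark 3.** By Theorems 3.3 and 3.4, $2/(4m+a-1)$ is exactly the worst-case memory exponent for rate-optimal inference on a linear functional. Part 3 locates the cost. Knowing the covariance changes the optimal length by at most a constant factor, but it reduces the memory for the trace from order $d_n^2$ to $O(\log n)$.

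The same tools settle the pointwise problem considered by Jiang et al. (2026).

**Theorem 3.5 (Point values).** *Suppose Assumptions 1–2 hold, fix $(t_0,s_0)\in[0,1]^2$, and let $x_n=n^{1/(2m+a)}$. For large $n$,*
$$
c\,x_n^{1/2-m}\le\mathcal L_n(\Lambda_{\rm pt})\le\mathcal L_n(\Lambda_{\rm pt};\lceil Cx_n\rceil,1)\le C\,x_n^{1/2-m}.
$$
*For all $n$, $M$ and $p$,*
$$
\mathcal L_n(\Lambda_{\rm pt};M,p)\ge c\,x_n^{1/2-m}\max\Big\{1,\frac{x_n}{pM}\Big\}^{(2m-1)/(4m+2a+2)} .
$$
*Here $c$ may also depend on $s_0$.*

**Remark 4.** For $m=a=2$, the memory exponents for the surface, a point value and the trace are $1/7$, $1/6$ and $2/9$. Suppose an online bootstrap stores each path with the number of bits that suffices in Theorem 3.1. It then needs polynomially many paths before it can give an honest rate-optimal interval for either functional. This does not conflict with bootstrap theorems that treat each path as an exact element of a function space.

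## 4 Conclusion

Under a smoothness constraint and a link condition, we have found the order of memory needed for rate-optimal intervals for the trace and for point values of the slope surface. We have also found the largest memory exponent over all continuous linear functionals. When the covariance is unknown, inference can require as many bits as the truncated covariance matrix has entries, whether or not the algorithm forms that matrix.

Three questions remain open. Below the memory thresholds we prove a polynomial loss in length, but we do not know its exact exponent. We do not know whether the factor $n^\nu$ in Theorem 3.4 can be removed for all functionals. Finally, the intervals (3) are conservative and use the constants of the model, so the memory cost of exact calibration and of adaptation is still to be determined.

## Supplementary Material

### S.1 Information carried by a bounded state

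The case $H=0$ of the first lemma is an infinitesimal form of inequality (10) in Hadar et al. (2019).

**Lemma S.1.** *Let $T\le q$, and let $u\in\mathbb R^{D\times q}$ and $Z\in\mathbb R^{D\times T}$ be independent standard Gaussian matrices. Fix $H,J\in\mathbb R^{q\times T}$ and put $W=uH+Z$. Let $\Pi$ be a function of $(u,W)$ with at most $e^b$ values, each of whose level sets has the form $\{u\in S,\ W\in S'\}$. Then*
$$
\mathbb E\big[\mathbb E\{\langle uJ,Z\rangle\mid u,\Pi\}^2\big]\le4b\,(2+\|H\|^2)^2\|J\|^2+4D\|H^\top J\|_{\mathrm F}^2 .
$$

*Proof. Step 1: independent matrices.* We show that for $H=0$ the left side is at most $2b\|J\|^2$. It is convex in $J$. By the singular value decomposition, $J/\|J\|$ is a convex combination of matrices with orthonormal columns. We may therefore assume $J^\top J=I$.

Then $x=\operatorname{vec}(uJ)$ and $z=\operatorname{vec}(Z)$ are independent standard Gaussian vectors of dimension $DT$. Since the level sets are products, $u$ and $Z$ remain independent given $\Pi$. Put
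$$
\mu=\mathbb E(z\mid\Pi),\qquad \Gamma=\operatorname{Cov}(z\mid\Pi),\qquad S=\mathbb E(xx^\top\mid\Pi).
$$
The conditional expectation in the lemma equals $\langle x,\mu\rangle$, and
$$
DT=\mathbb E\langle x,z\rangle^2=\mathbb E\langle x,\mu\rangle^2+\mathbb E\operatorname{tr}(S\Gamma).
$$
Applying $t\ge1+\log t$ to the eigenvalues of $S\Gamma$ gives
$$
\operatorname{tr}(S\Gamma)\ge DT+\log\det S+\log\det\Gamma .
$$
The Gaussian maximum entropy inequality gives $\mathbb E\log\det S\ge-2I(x;\Pi)$ and $\mathbb E\log\det\Gamma\ge-2I(z;\Pi)$. Since $x$ and $z$ are independent,
$$
\mathbb E\langle x,\mu\rangle^2\le2I(x;\Pi)+2I(z;\Pi)\le2I(x,z;\Pi)\le2b .
$$

*Step 2: general $H$.* The rows of $(u,W)$ are i.i.d. centered Gaussian vectors with precision matrix
$$
\Omega^{-1}=\begin{pmatrix}I+HH^\top&-H\\-H^\top&I\end{pmatrix}\preceq\tau^{-1}I,\qquad \tau=(2+\|H\|^2)^{-1}.
$$
Hence we may write $(u,W)=K+\sqrt\tau\,(U,V)$, where $K,U,V$ are independent, $U$ and $V$ are standard Gaussian, and $K$ has i.i.d. $N(0,\Omega-\tau I)$ rows.

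Given $(u,W)$, the pair $(U,V)$ has mean $\sqrt\tau\,(u-ZH^\top,Z)$. Each of its rows has conditional covariance $I-\tau\Omega^{-1}$, whose off-diagonal block is $\tau H$. It follows that
$$
\langle uJ,Z\rangle=\tau^{-1}\mathbb E\{\langle UJ,V\rangle\mid u,W\}+\big\{\langle ZH^\top J,Z\rangle-D\operatorname{tr}(H^\top J)\big\}.
$$
The last term is a centered Gaussian quadratic form with variance at most $2D\|H^\top J\|_{\mathrm F}^2$.

Now condition on $(u,\Pi)$. The first term becomes $\tau^{-1}\mathbb E\{\langle UJ,V\rangle\mid u,\Pi\}$, and its second moment can only increase if we condition on $(K,U,\Pi)$ instead. For fixed $K$, the level sets of $\Pi$ are products in $(U,V)$. Step 1 therefore bounds this second moment by $2b\tau^{-2}\|J\|^2$. Combining the two terms proves the lemma. ∎

We apply this to an auxiliary stream. For $u\in\mathbb R^{D\times q}$, let $A_i,B_i\in\mathbb R^q$ and $Z_i\in\mathbb R^D$ be independent standard Gaussian vectors. The $i$-th observation is $(A_i,B_i,W_i)$, where
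$$
W_i=D^{-1/2}u\,(\rho A_i+\vartheta B_i)+Z_i. \tag{S.1}
$$
Let $P_{u,\vartheta}$ be the law of a procedure's output on this stream.

**Lemma S.2.** *Let $q\le\min(D,n)$, $0<\rho\le1$ and $0<\theta\le q^{-1/2}$, and let $u$ be standard Gaussian. With $\eta$ as in (4), every $(M,p)$-procedure satisfies*
$$
\mathbb E_u\operatorname{TV}(P_{u,\theta},P_{u,-\theta})\le C\theta\sqrt{nq\eta}
$$
*for an absolute constant $C$. Unrestricted procedures satisfy this with $\eta=1$.*

*Proof.* By convexity we may fix the seed. For given $u$, the score for $\vartheta$ is $\dot\ell=D^{-1/2}\sum_i\langle uB_i,Z_i\rangle$. Let $\Pi$ be any statistic that determines the output. Differentiating its law in $\vartheta$ and using the Cauchy–Schwarz inequality gives
$$
\mathbb E_u\operatorname{TV}(P_{u,\theta},P_{u,-\theta})\le\frac12\int_{-\theta}^{\theta}\Big\{\mathbb E_\vartheta\big[\mathbb E_\vartheta(\dot\ell\mid u,\Pi)^2\big]\Big\}^{1/2}d\vartheta . \tag{S.2}
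$$
Since $\mathbb E\dot\ell^2=nq$, the bound holds with $\eta=1$.

*Splitting the stream.* Put $T=\min(q,\lceil\sqrt{pM}\rceil)$. Cut the stream into at most $2n/T$ segments of length $T$, padding the last one with observations that the procedure ignores. Let $\dot\ell_e$ be the score of segment $e$. Let $\Pi_e$ list the states on entering and leaving that segment in every pass, and take $\Pi=(\Pi_e)_e$. Each $\Pi_e$ has at most $2^{2pM}$ values.

A nonempty event $\{\Pi=\pi\}$ says that, for every $e$, the data of segment $e$ send each entry state in $\pi_e$ to the corresponding exit state. It is thus a product over segments. Given $(u,\Pi)$, the segments are therefore independent, and the law of segment $e$ depends only on $(u,\Pi_e)$. For $e\ne f$ we obtain
$$
\mathbb E\big[\mathbb E(\dot\ell_e\mid u,\Pi)\,\mathbb E(\dot\ell_f\mid u,\Pi)\big]=\mathbb E(\dot\ell_e\dot\ell_f)=0 .
$$
Consequently,
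$$
\mathbb E\big[\mathbb E(\dot\ell\mid u,\Pi)^2\big]=\sum_e\mathbb E\big[\mathbb E(\dot\ell_e\mid u,\Pi_e)^2\big]. \tag{S.3}
$$

*One segment.* Fix $e$. Condition also on all $A_i$ and $B_i$, and on the $Z_i$ outside segment $e$. This can only increase the $e$-th term of (S.3). Collect the vectors of the segment as the columns of matrices $A,B,Z,W$.

The data outside the segment are now functions of $u$. The event $\{\Pi_e=\pi_e\}$ imposes two conditions. The matrix $W$ must send each entry state to its exit state. The matrix $u$ must send the initial state to the first entry state, and each exit state but the last to the next entry state. So Lemma S.1 applies with
$$
H=D^{-1/2}(\rho A+\vartheta B),\qquad J=B,\qquad b=2pM\log2 .
$$
Because $T\le q\le D$, the standard bound $\mathbb E\|B\|^6\le Cq^3$ gives $\mathbb E\{(2+\|H\|^2)^2\|B\|^2\}\le Cq$. Also, since $\vartheta^2q\le1$,
$$
D\,\mathbb E\|H^\top B\|_{\mathrm F}^2=\rho^2qT^2+\vartheta^2qT(q+T+1)\le4qT^2 .
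$$
As $\dot\ell_e=D^{-1/2}\langle uB,Z\rangle$, each term of (S.3) is at most $Cq(pM+T^2)/D$. Their sum is at most
$$
Cnq\,\frac{pM/T+T}{D}\le Cnq\Big(\frac{\sqrt{pM}}D+\frac{pM}{qD}\Big).
$$
Substituting this in (S.2) completes the proof. ∎

### S.2 Proof of Theorem 3.2

We use the following two-point bound. Suppose two laws in $\mathcal P$ have slopes $\pm\beta$, and the two laws of an honest interval are within $(1-2\delta)/2$ in total variation. Under the first law, the interval contains both of $\pm\Lambda(\beta)$ with probability at least $(1-2\delta)/2$. Hence
$$
\sup_{\mathcal P}\mathbb E(\text{length})\ge(1-2\delta)|\Lambda(\beta)|. \tag{S.4}
$$

*Embedding the auxiliary stream.* Let the columns of $\Psi\in\mathbb R^{F\times q}$ and $E\in\mathbb R^{3D\times q}$ be the first $q$ left and right singular vectors of $(L_{kj})_{k\le F,\,j\le D}$, the latter padded with zeros. Put $L'=(L_{kj})_{k\le F,\,j\le3D}$.

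Since $2q\le2D$, there is a matrix $E'\in\mathbb R^{3D\times D}$ with orthonormal columns such that $E^\top E'=0$ and $\Psi^\top L'E'=0$. From an observation $(A,B,W)$ of (S.1), define
$$
E^\top\xi=A,\qquad E'^\top\xi=W,\qquad Y=\sigma q^{-1/2}\Psi B .
$$
The remaining orthogonal coordinates of $\xi$ are independent standard normal variables, which we place in the seed. An $(M,p)$-procedure for the curves is then an $(M,p)$-procedure for (S.1).

Choose $\rho\in(0,1]$ with $8\rho+128\rho^2\le1-\kappa^{-1}$. For a small constant $c_1\le\rho$, set
$$
\theta=c_1\min\{F^{-m}D^{-r},(nq\eta)^{-1/2}\}.
$$
Then $\theta\le\min(\rho,q^{-1/2})$.

*Choosing $u$.* Let $v=D^{-1/2}u$. Since $\mathbb E\|u\|\le\sqrt D+\sqrt q$, we have $\mathbb P(\|v\|>8)\le1/4$. The Chernoff bound gives $\mathbb P(\|v\|_{\mathrm F}^2<q/64)\le(e/64)^{Dq/2}\le1/4$. By Lemma S.2 there is therefore a fixed $u$ with
$$
\|v\|\le8,\qquad\|v\|_{\mathrm F}^2\ge q/64,\qquad\operatorname{TV}(P_{u,\theta},P_{u,-\theta})\le2Cc_1 .
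$$

*Membership in $\mathcal P$.* The covariance of $(A,W)$ is the same for $\vartheta=\pm\theta$, and it differs from $I$ by at most $8\rho+128\rho^2$ in norm. The predictor is Gaussian, so Assumption 2 holds.

Put $S=(I+\theta^2v^\top v)^{-1}$. The vector $W-\rho vA=\vartheta vB+Z$ and $B$ are jointly independent of $A$. Gaussian conditioning gives
$$
B=\vartheta Sv^\top(W-\rho vA)+\zeta,
$$
where $\zeta\sim N(0,S)$ is independent of $\xi$. Thus the regression model holds with $\mathbb E\|\varepsilon\|^2\le\sigma^2$ and slopes $\pm\beta$, where
$$
\Theta=\sigma q^{-1/2}\theta\,\Psi Sv^\top\big(E'^\top-\rho vE^\top\big).
$$
For small $c_1$, we have $\|\beta\|_{\mathcal H}\le F^m(3D)^r\|\Theta\|_{\mathrm F}\le Cc_1\le R$.

*Separation.* The matrix $\Psi^\top L'E$ is diagonal with entries $s_k(F,D)$, and $Sv^\top v\succeq v^\top v/65$. Therefore
$$
|\Lambda(\beta)|=\sigma\rho\theta q^{-1/2}\sum_{k\le q}s_k(F,D)\,(Sv^\top v)_{kk}\ge c\,\theta\sqrt q\,s_q(F,D).
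$$
Take $c_1$ small enough that $2Cc_1\le(1-2\delta)/2$, and apply (S.4). The unrestricted case is identical with $\eta=1$. ∎

### S.3 Analysis of the one-pass estimator

Moments in this section refer to the recursions run without stopping at an overflow. Assumption 2 extends to $\ell_2$ by continuity and implies
$$
\mathbb E\langle x,\xi\rangle^2\langle x',\xi\rangle^2\le\kappa^2\kappa_X\|x\|^2\|x'\|^2 . \tag{S.5}
$$

**Lemma S.3.** *Let $y=\langle Y,\psi\rangle$ with $\|\psi\|=1$, let $\theta=\Theta^\top\psi$, and let $h\le n$. After $N$ steps of (1),*
$$
\mathbb E\|\widehat\theta-\theta\|^2\le C\big\{\|\theta^{>h}\|^2+h(\mathbb Ey^2+n^{-8})/n\big\}.
$$
*All iterates have second moment at most $C$.*

*Proof.* Let $\theta^*$ be the population least squares coefficient of $y$ on $\xi^{\le h}$. Its optimality and Assumption 2 give
$$
\|\theta^*-\theta\|\le\kappa\|\theta^{>h}\|,\qquad \max\{\|\theta^*\|^2,\|\theta^*-\theta\|^2\}\le\kappa\,\mathbb Ey^2 .
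$$
Let $a_i$ be the mean squared distance of the $i$-th iterate from $\theta^*$, and put $t=i+i_0$ and $\gamma=2\kappa/t$. Expanding the square and using (S.5),
$$
a_i\le\big(1-2\gamma/\kappa+2\kappa^2\kappa_Xh\gamma^2\big)a_{i-1}+Ch\gamma^2\,\mathbb Ey^2+hn^{-10}.
$$
By the choice of $i_0$, this gives $a_i\le(1-2/t)a_{i-1}+b/t^2$ with $b=Ch(\mathbb Ey^2+n^{-8})$. Enlarging $C$, we also have $a_0\le b/i_0$. Induction yields $a_i\le b/(i+i_0)$. Both claims follow, since $\mathbb Ey^2\le\kappa R^2+\sigma^2$. ∎

**Lemma S.4.** *Consider a block with $D\ge(\log n)^{2r}$ and $qD\le\sqrt n/\log^3n$. For large $n$, Algorithm 1 uses at most $CqD$ bits and overflows with probability at most $C/\log^2n$. Its root mean squared error is at most*
$$
C\|G\|\big(\sqrt q\,F^{-m}D^{-r}+n^{-1/2}\big).
$$

*Proof.* Assume $\|G\|=1$, and put $\chi^2=F^{-2m}D^{-2r}+n^{-1}$. Step 2 needs at most $C(qD)^2\log^4n\le N$ observations, so the algorithm is well defined.

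*The pilot estimates.* Bessel's inequality gives
$$
\sum_k\sum_jj^{2r}\theta_{kj}^2\le R^2F^{-2m},\qquad\sum_k\mathbb Ey_{ik}^2\le C .
$$
Let $\Delta_k=\theta_k-\widehat\theta_k$. By Lemma S.3 and the choice of $h$,
$$
\sum_k\mathbb E\|\Delta_k\|^2\le C(F^{-2m}h^{-2r}+h/n)\le CD\chi^2. \tag{S.6}
$$

*The weights.* Fix $k$. Put $g_k^*=\Sigma_D^{-1}e_k$ and $P=I-\Sigma_D/\kappa$, so that $0\preceq P\preceq(1-\kappa^{-2})I$. A sweep has the form
$$
g'-g_k^*=P(g-g_k^*)+\zeta .
$$
Given the past, $\zeta$ has independent centered coordinates. By (S.5), their variances are at most $(1+C\|g\|^2/\log^3n)/D$. For large $n$, the contraction therefore keeps $\mathbb E\|g\|^2$ bounded over all sweeps.

Unrolling the recursion over its $w=\lceil2\kappa^2\log n\rceil$ sweeps gives
$$
\widehat g_k=(I-P^w)\Sigma_D^{-1}e_k+\zeta_k,\qquad\mathbb E\zeta_k=0,\qquad\operatorname{Cov}(\zeta_k)\preceq\frac CD\,I, \tag{S.7}
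$$
with $\|P^w\|\le n^{-2}$. The $\zeta_k$ come from disjoint observations, so they are independent of each other and of the pilots.

*The conditional bias.* Given the first two steps, the mean of the output minus the target is $\sum_k\langle\Sigma\widehat g_k-e_k,\Delta_k\rangle$. We split it according to (S.7).

The vector $\Sigma g_k^*-e_k$ vanishes in its first $D$ coordinates and has norm at most $\kappa^2$. Its total contribution is thus at most
$$
\kappa^2\sum_k\|\theta_k^{>D}\|\le C\sqrt q\,F^{-m}D^{-r}.
$$
By (S.6), the terms containing $P^w$ have root mean square at most $Cn^{-2}\sqrt{qD}\,\chi\le C\chi$. By independence, (S.6) and (S.7),
$$
\mathbb E\Big(\sum_k\langle\zeta_k,\Sigma\Delta_k\rangle\Big)^2\le\frac CD\sum_k\mathbb E\|\Delta_k\|^2\le C\chi^2 .
$$

*The conditional variance.* With $\varepsilon_{ik}=\langle\varepsilon_i,\psi_k\rangle$, write
$$
T_i=\sum_k\langle\widehat g_k,\xi_i\rangle\langle\Delta_k,\xi_i\rangle+\Big\langle\sum_k\varepsilon_{ik}\widehat g_k,\ \xi_i\Big\rangle .
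$$
By (S.5), (S.6) and the Cauchy–Schwarz inequality, the first sum has second moment at most $CqD\chi^2\le Cn\chi^2$. By (S.7) and the orthogonality of the $e_k$, the second term has second moment at most
$$
C\,\mathbb E\Big\|\sum_k\varepsilon_{ik}e_k\Big\|^2+C\sum_k\mathbb E\varepsilon_{ik}^2\le C\sigma^2 .
$$
Rounding adds at most $n^{-10}$. The expected conditional variance of the output is therefore at most $C\chi^2$, which proves the error bound.

*Overflow.* Coarse rounding moves a vector by at most $1$. If $\|g\|\le3\kappa^2$ and $\|\widehat a-\Sigma_Dg\|\le1$, then
$$
\|g'\|\le(1-\kappa^{-2})\,3\kappa^2+3=3\kappa^2 .
$$
When $\|g\|\le3\kappa^2$, the second condition fails with conditional probability at most $CD/N_0$. A union bound over the $qw$ sweeps gives $C/\log^2n$.

At most $n^2$ other values are ever stored, each with second moment at most $Cn^4$. The probability that one of them exceeds $n^5$ is at most $Cn^{-4}$.

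*Memory.* Before an overflow, $\sqrt D\,g$ is an integer vector of $\ell_1$ norm at most $3\kappa^2D$. A signed unary code stores it in $CD$ bits, and the same holds for a partly computed $g'$. The pilots and running sums take $Cqh\log n$ bits. This is at most $CqD$ because $D\ge(\log n)^{2r}$. ∎

**Lemma S.5.** *Fix $0<\nu<1/2-2/(4m+a-1)$ and let $2\le\lambda\le2n^\nu$. For all $n$ beyond a threshold depending on $\nu$, the estimator of Section 2.3 uses at most $C\lambda d_n^2$ bits and overflows with probability at most $C/\log n$. Its root mean squared error for $\langle G,\Theta\rangle$ is at most $Cn^{-1/2}\sum_l\|G^{(l)}\|$.*

*Proof.* The range for $\nu$ is nonempty because $4m+a-1>4$. Block $l$ has rank $q_l\le\min(\lambda F_l,d)$. Since $m<r$, (2) gives
$$
\sum_lq_lD_l\le2\lambda d^2\sum_l(F_l/d)^{1-m/r}\le C\lambda d_n^2 .
$$
Also $D_l\ge d$, so Lemma S.4 applies to each of the $O(\log n)$ blocks. This gives the memory and overflow bounds. Moreover,
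$$
\sqrt d\,F_l^{-m}D_l^{-r}\le d^{1/2-m-r}\le n^{-1/2},
$$
so block $l$ is estimated with error at most $C\|G^{(l)}\|n^{-1/2}$.

It remains to bound the deleted columns. For $l<l_0$ we have $\|G^{(l)}\|_{\mathrm F}\le\sqrt d\,\|G^{(l)}\|$, so they contribute at most $R\|G^{(l)}\|\sqrt d\,F_l^{-m}D_l^{-r}$. For $l=l_0$, each column has norm at most $\|G^{(l)}\|$, so they contribute at most
$$
R\|G^{(l)}\|\,d^{-m}\Big(\sum_{j>d}j^{-2r}\Big)^{1/2}.
$$
Both quantities are at most $C\|G^{(l)}\|n^{-1/2}$. ∎

### S.4 Proofs of the remaining theorems

**Proof of Theorem 3.1.** Put $x=n^{1/(2r+1)}$. For each $k\le x$, run (1) with response $\langle Y,\phi_k\rangle$ and dimension $h_k=\lceil x/k\rceil$. Set $\widehat\beta_{kj}=j^{a/2}\widehat\theta_{kj}$, and set all other coefficients to zero. This stores $O(x\log n)$ numbers of $O(\log n)$ bits each. As in Lemma S.4, the overflow probability tends to zero.

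Let $R_k^2=\sum_jj^{2m}\beta_{0,kj}^2$, so that $\sum_kk^{2m}R_k^2\le R^2$. By Lemma S.3, the mean squared error in row $k\le x$ is at most
$$
C\big\{R_k^2h_k^{-2m}+h_k^{a+1}\big(\mathbb E\langle Y,\phi_k\rangle^2+n^{-8}\big)/n\big\}.
$$
These terms sum to at most $C(x^{-2m}+x^{a+1}/n)\le Cx^{-2m}$. The rows $k>x$ contribute at most $R^2x^{-2m}$. Markov's inequality gives the upper bound.

For the converse, put $b=\lceil\min(M,x)\rceil$ and $D=64b$. The Varshamov–Gilbert bound gives $2^{D/8}$ vectors $z\in\{0,1\}^D$ at mutual Hamming distance at least $D/8$. Take standard Gaussian scores, an $N(0,\sigma^2)$ error that is constant in $t$, and
$$
\beta_z(t,s)=c_1D^{-m-1/2}\sum_{j\le D}z_j\phi_{D+j}(s).
$$
For small $c_1$ these slopes lie in the ball, and they are $cD^{-m}$-separated in $L^2$.

Let $z$ be uniform. Given the seed, its mutual information with the output is at most
$$
\min\{M\log2,\ c_1^2nD^{-2r}/(2\sigma^2)\}\le b\log2 .
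$$
By Fano's inequality, any decoder of $z$ errs with probability at least $1-(b+1)/(8b)\ge3/4$. Decoding to the nearest $\beta_z$ gives the claim. ∎

**Proof of Theorem 3.3.** For the upper bound, take $G=\operatorname{diag}(k^{a/2}\mathbf 1\{k\le d\})$ and $\lambda=2$. The omitted part satisfies $|\sum_{k>d}\beta_{0,kk}|\le Cd^{1/2-2m}$. Also,
$$
\sum_l\|G^{(l)}\|\le\sum_l(2F_l)^{a/2}\le Cd^{a/2}.
$$
Since $d_n^{a/2}n^{-1/2}=d_n^{1/2-2m}$, Lemma S.5 and (3) give the result.

For the lower bound, put $b=pM$ and apply Theorem 3.2 with
$$
F=D=\Big\lceil\big(n\min\{\sqrt b,d_n\}\big)^{1/(4m+a)}\Big\rceil,\qquad q=\lceil D/2\rceil .
$$
Here $q\le n$ and $s_q(D,D)\ge(D/2)^{a/2}$. If $\sqrt b\le d_n$, then $D\ge\sqrt b$ and hence $\eta\le3\sqrt b/D$. Otherwise $D\ge d_n$ and $\eta\le1$. In both cases $n\eta\le3D^{4m+a-1}$.

The theorem therefore gives the lower bound $cD^{1/2-2m}$. The stated form follows from
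$$
D\le2d_n\min\{1,b/d_n^2\}^{1/(8m+2a)}.
$$
Taking $D=\lceil d_n\rceil$ and $\eta=1$ gives the unrestricted bound. ∎

**Proof of Theorem 3.4.** Following the approach of Donoho (1994), define the modulus
$$
\omega=\sup\big\{\Lambda(\beta):\ \Theta\text{ finitely supported},\ \|\beta\|_{\mathcal H}\le1,\ \|\Theta\|_*\le n^{-1/2}\big\}.
$$

*The unrestricted lower bound.* Take a nonzero feasible $\beta$ and a Gaussian predictor with any admissible $\Sigma$. Let the error be Gaussian with covariance $\Gamma=\sigma^2(\Theta\Theta^\top)^{1/2}/\|\Theta\|_*$. The Kullback–Leibler divergence between the samples with slopes $\pm c_1\beta$ is
$$
2nc_1^2\operatorname{tr}(\Gamma^+\Theta\Sigma\Theta^\top)\le2\kappa nc_1^2\|\Theta\|_*^2/\sigma^2\le2\kappa c_1^2/\sigma^2 .
$$
For small $c_1$, Pinsker's inequality and (S.4) give $\mathcal L_n(\Lambda)\ge c\omega$. The same bound holds when $\Sigma$ is known.

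*A decomposition of $\Lambda$.* Give the direct sum of $\mathcal H$ and the trace class the norm $\max\{\|\beta\|_{\mathcal H},\sqrt n\|\Theta\|_*\}$. On the subspace of finitely supported pairs in which $\Theta$ is the matrix of $\beta$, the functional $\Lambda$ has norm $\omega$. By the Hahn–Banach theorem,
$$
\Lambda(\beta)=\Lambda'(\beta)+\langle G,\Theta\rangle,\qquad|\Lambda'(\beta)|\le\omega\|\beta\|_{\mathcal H},\qquad\|G\|\le\sqrt n\,\omega .
$$
This identity extends to all of $\mathcal H$, because
$$
\|\Theta\|_*\le\sum_k\|\Theta_k\|\le C\|\beta\|_{\mathcal H}. \tag{S.8}
$$
Ignoring $\Lambda'$ costs at most $R\omega$.

*Parts 1 and 2.* We may decrease $\nu$ so that Lemma S.5 applies. The error is then at most $C(l_0+1)\omega$. The choice $\lambda=\lceil n^\nu\rceil$ gives $l_0\le1+1/\nu$, and $\lambda=2$ gives $l_0\le C\log n$. Both parts follow from (3). In particular, $\mathcal L_n(\Lambda)\asymp\omega$.

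*Part 3.* Scale $G$ to have norm one. With $G_k$ its $k$-th row, put $g_k=\Sigma_n^{-1}G_k^{\le n}$. Average $Q[T_i]$ over the stream, where now
$$
T_i=\sum_{k\le n}\langle Y_i,\phi_k\rangle\langle g_k,\xi_i\rangle .
$$
The vector $\Sigma g_k-G_k$ has bounded norm and vanishes in its first $n$ coordinates. The bias is thus at most
$$
C\sum_k\|\Theta_k^{>n}\|+\sum_{k>n}\|\Theta_k\|\le C(n^{-r}+n^{1/2-m})\le Cn^{-1/2}.
$$
The signal part of $T_i$ has bounded second moment by (S.5) and (S.8). So does the error part, since the matrix with columns $g_k$ has norm at most $\kappa$. The root mean squared error is therefore at most $Cn^{-1/2}$, which becomes $C\omega$ after rescaling. Only one running sum is stored. It takes $C\log n$ bits and overflows with probability tending to zero. ∎

**Proof of Theorem 3.5.** Write $x=x_n$. Here $L_{kj}=j^{a/2}\phi_k(t_0)\phi_j(s_0)$.

For each $F\in\{1,2,4,\dots\}$ with $F\le x$, keep the rows $F\le k<2F$ and the columns $j\le D_F=\lceil xF^{-1/2}\rceil$. This block has rank at most one and norm at most $2F^{1/2}D_F^{(a+1)/2}$. Since $\sqrt x\le D_F\le2x$ and $2m+a>3$, Lemma S.4 applies. The error for the block is at most
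$$
C\big\{(FD_F)^{1/2-m}+F^{1/2}D_F^{(a+1)/2}n^{-1/2}\big\}\le Cx^{1/2-m}\big\{F^{-(2m-1)/4}+F^{-(a-1)/4}\big\}.
$$
These errors sum to at most $Cx^{1/2-m}$. By the Cauchy–Schwarz inequality, the omitted coefficients contribute at most
$$
C\Big\{\sum_F(FD_F)^{1-2m}+x^{1-2m}\Big\}^{1/2}\le Cx^{1/2-m}.
$$
The total memory is $C\sum_FD_F\le Cx$, and the overflow probability is at most $C/\log n$. The interval (3) gives the upper bound.

For the lower bound, the averages $D^{-1}\sum_{j\le D}\phi_j^2(s_0)$ are positive and converge to $1$ or $2$. They are therefore at least some $c_0>0$. The indices $j\le c_0D/4$ contribute at most $c_0D/2$ to the sum, so
$$
s_1(1,D)^2=\sum_{j\le D}j^a\phi_j^2(s_0)\ge cD^{a+1}.
$$
Apply Theorem 3.2 with $q=F=1$ and $D=\lceil(n\min\{pM,x\})^{1/(2r+1)}\rceil$. Since $\eta\le\min(1,2pM/D)$, we have $n\eta\le2D^{2r}$. The resulting bound is $cD^{1/2-m}$, which is the stated one. Taking $D=\lceil x\rceil$ and $\eta=1$ gives the unrestricted bound. ∎
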